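# Rajchman measures and strong convergence of mixed projection methods for angle-bounded systems of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that $C$ and $D$ are closed convex subsets of a real Hilbert space, that $F$ and $K$ are bounded, continuous, angle-bounded mappings defined on $C$ and $D$, and that the system

$$\begin{cases}\langle Fu^*-v^*,x-u^*\rangle\ge 0, & x\in C,\\ \langle Kv^*+u^*,y-v^*\rangle\ge 0, & y\in D,\end{cases}$$

has a solution in the relative interior of $C\times D$. We study the mixed projection method of Zeng and Yao with small square-summable steps and with anchoring that is summable or absent. We determine the pairs of domains for which strict monotonicity of $F$ or $K$ always gives strong convergence. They are those for which the essential spectrum of the cosine of the angle between $C$ and $D$ omits zero and supports no Rajchman measure. For these pairs, without strict monotonicity, the iterates approach an orbit of an explicit orthogonal group in norm. For every other pair with nonempty relative interiors, we construct Lipschitz gradients of strictly convex functions for which the convergence is only weak.

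**Keywords** Hilbert space · Variational inequality · Hammerstein equation · Mixed projection method · Rajchman measure

**Mathematics Subject Classification (2020)** 47J25 · 47H05 · 49J40 · 42A63

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $C,D\subseteq H$ are nonempty closed convex sets, and $P_C$ is the metric projection onto $C$. A mapping is called bounded if it is bounded on bounded sets. Given $F:C\to H$ and $K:D\to H$, Zeng and Yao [15] considered the problem of finding $[u^*,v^*]\in C\times D$ with

$$\begin{cases}\langle Fu^*-v^*,x-u^*\rangle\ge 0, & x\in C,\\ \langle Kv^*+u^*,y-v^*\rangle\ge 0, & y\in D.\end{cases}\tag{1.1}$$

We write $\Omega$ for its solution set. This is the variational inequality on $C\times D$ for $T[u,v]:=[Fu-v,Kv+u]$. For $C=D=H$ it reduces to the Hammerstein equation $u^*+KFu^*=0$, with $v^*=Fu^*$.

Extending an iteration of Chidume and Zegeye [8], they proposed the mixed projection method

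$$\begin{cases}u_{n+1}=(1-\alpha_n)u_n+\alpha_nP_C\big(u_n-\lambda_n(Fu_n-v_n+\theta_n(u_n-w_1))\big),\\ v_{n+1}=(1-\alpha_n)v_n+\alpha_nP_D\big(v_n-\lambda_n(Kv_n+u_n+\theta_n(v_n-w_2))\big).\end{cases}\tag{1.2}$$

We put $z_n=[u_n,v_n]$. Both $z_0$ and the anchor $w=[w_1,w_2]$ lie in $C\times D$.

For monotone mappings, the strong convergence theorems in [8,15] rely on persistent anchoring, $\sum\alpha_n\lambda_n\theta_n=\infty$. Our subject is the opposite regime. We call parameters $\alpha_n,\lambda_n\in(0,1]$ and $\theta_n\in[0,1]$ *admissible* if

$$\sum_{n=0}^\infty\alpha_n\lambda_n=\infty,\qquad \Delta:=\sum_{n=0}^\infty\alpha_n\lambda_n(\lambda_n+\theta_n)<\infty,$$

and we set $h_n=\alpha_n\lambda_n$ and $t_n=\sum_{k<n}h_k$. Two results of [15] concern the case $\Delta<\infty$. We recall them for comparison only.

**Theorem ZY** [15, Theorems 2.1 and 2.5] Assume that $F$ and $K$ are bounded.

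(i) Let $F,K$ be continuous, $T$ pseudomonotone and $\Omega\neq\emptyset$. Let $0<\theta_n\to0$, $\lambda_n/\theta_n\to0$ and $\sum\lambda_n\theta_n<\infty$, with $\lambda_n$ and $\lambda_n/\theta_n$ small enough. Then strong convergence of $\{z_n\}$ to a solution is equivalent to $\liminf_n\operatorname{dist}(z_n,\Omega)=0$.

(ii) Let $F,K$ be uniformly monotone, let $F(C)\subseteq D$, and let $T$ have a zero. If the parameters are admissible, $\theta_n=0$, and the $\lambda_n$ are small enough and tend to $0$, then $\{z_n\}$ converges strongly to that zero.

It is natural to ask when the criterion in (i) holds automatically, and whether uniform monotonicity in (ii) can be reduced to strict monotonicity, at least for gradients.

Experience with a single operator suggests a negative answer. Gradient flows of convex functions may converge only weakly (Baillon [1]), and there are related counterexamples for discrete iterations [4,11,12]. The classical positive results use compactness, a solution set with interior points, or a symmetry of the operator such as oddness [2,6]. For the related Arrow–Hurwicz differential system, Niederländer [13] gives weak convergence results and, under stronger convexity hypotheses, decay estimates.

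We shall see that for system (1.1) the answer depends on the relative position of the two domains.

**Definition 1.1** A mapping $A$ is

(i) *strictly monotone* if $\langle Ax-Ay,x-y\rangle>0$ whenever $x\ne y$;

(ii) *angle-bounded* [5] if there is $a>0$ such that, for all $x,y,z$ in its domain,

$$\langle Ax-Az,z-y\rangle\le a\langle Ax-Ay,x-y\rangle .$$

Angle-boundedness is a standard hypothesis in the theory of Hammerstein equations. It implies monotonicity, and gradients of convex functions satisfy it with $a=1$.

Let $M$ and $N$ be the closed linear spans of $C-C$ and $D-D$. We write $\operatorname{ri}C$ for the interior of $C$ in its closed affine hull. On $E:=M\times N$ define

$$S[u,v]=[-P_Mv,P_Nu],\qquad U(t)=e^{-tS},\qquad \Lambda=(-S^2)^{1/2}.$$

The operator $S$ is skew-adjoint with $\|S\|\le1$, so $U$ is an orthogonal group. If $L=P_N|_M$, then $\Lambda$ is block diagonal with blocks $(L^*L)^{1/2}$ and $(LL^*)^{1/2}$. It is the cosine of the operator angle between $M$ and $N$.

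For $y\in E$, let $\mu_y$ be the spectral measure of $\Lambda$ at $y$. Since $U(t)+U(-t)=2\cos(t\Lambda)$,

$$\langle U(t)y,y\rangle=\int_{[0,1]}\cos(t\xi)\,d\mu_y(\xi).\tag{1.3}$$

Let $\Sigma\subseteq[0,1]$ be the essential spectrum of $\Lambda$, that is, the set of points all of whose neighborhoods have spectral projections of infinite rank.

**Definition 1.2** A probability measure $\mu$ on $\mathbb R$ is a *Rajchman measure* if $\hat\mu(t):=\int e^{it\xi}d\mu(\xi)\to0$ as $|t|\to\infty$. The pair $(C,D)$ has *property (U)* if $0\notin\Sigma$ and $\Sigma$ supports no Rajchman measure.

Compact sets supporting no Rajchman measure are the sets of extended uniqueness in the theory of trigonometric series. Rajchman measures have no atoms, so countable compact sets are of this kind. In particular, (U) holds when $C$ and $D$ have interior points, because then $\Lambda=I$. Uncountable examples come from the following theorem of Salem and Zygmund.

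**Theorem SZ** (see [14]) For $0<\varrho<1/2$, the Cantor set

$$\Gamma_\varrho=\Big\{\tfrac12+\tfrac{1-\varrho}{2}\sum_{k\ge0}i_k\varrho^k:\ i_k\in\{0,1\}\Big\}\subseteq[\tfrac12,1]$$

supports no Rajchman measure if and only if $1/\varrho$ is a Pisot number, that is, an algebraic integer greater than $1$ whose other conjugates have modulus less than $1$.

In Sect. 2 we prove that (U) is exactly the condition under which strict monotonicity guarantees strong convergence, for bounded continuous angle-bounded mappings, a relatively interior solution and small $\Delta$.

The nearest spectral criteria that we know concern linear semigroups. They are the Arendt–Batty–Lyubich–Vũ theorem, which assumes countable boundary spectrum, and the Sz.-Nagy–Foiaş theorem, which assumes boundary spectrum of measure zero; see [9]. The role of Rajchman measures in *weak* stability of linear semigroups is also classical [10].

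Two ideas in our proofs are borrowed. Almost monotonicity of inner products along an orbit comes from nonlinear ergodic theory [2,7]. The use of a curve that turns ever more slowly through infinitely many orthogonal directions comes from [1,11,12].

We shall use two lemmas. For $\gamma>0$, the Fejér kernel $\kappa(\tau)=(1-\cos\gamma\tau)/(\pi\gamma\tau^2)$ is even, continuous and nonnegative, with $\kappa(0)>0$, and

$$\int_{\mathbb R}\kappa(\tau)\cos(\xi\tau)\,d\tau=(1-|\xi|/\gamma)_+ .\tag{1.4}$$

**Lemma 1.1** Let $p_j:\mathbb R\to\mathbb R$ be uniformly bounded functions with a common Lipschitz constant. If $\limsup_jp_j(\tau)\le0$ for every $\tau$ and $\int\kappa p_j\to0$, then $p_j(0)\to0$.

*Proof* Every subsequence has a further subsequence converging locally uniformly to a continuous function $p\le0$. Dominated convergence gives $\int\kappa p=0$, so $p(0)=0$. □

**Lemma 1.2** [3, Chap. 12] If $\varphi:H\to\mathbb R$ is continuous and convex, then its Moreau envelope $\tilde\varphi(x)=\inf_{x'}\{\varphi(x')+\frac12\|x-x'\|^2\}$ is convex and differentiable, and $\nabla\tilde\varphi$ is $1$-Lipschitz.

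## 2 Main results

**Theorem 2.1** Assume that $(C,D)$ has property (U), that $F$ and $K$ are bounded, continuous and angle-bounded, and that (1.1) has a solution $z^*=[u^*,v^*]\in\operatorname{ri}C\times\operatorname{ri}D$. Let $\{z_n\}$ be generated by (1.2) with admissible parameters.

(i) There is $d>0$, independent of the parameter sequences, such that $\{z_n\}$ is bounded whenever $\Delta\le d$.

(ii) If $\{z_n\}$ is bounded, there is $\zeta\in E$ such that $\|z_n-z^*-U(t_n)\zeta\|\to0$.

(iii) If $\{z_n\}$ is bounded and at least one of $F,K$ is strictly monotone, then $\{z_n\}$ converges strongly to a point of $\Omega$.

*Proof* Put $X=(C\times D)-z^*$ and $x_n=z_n-z^*$. The set $X\subseteq E$ contains a closed ball of $E$ with center $0$ and some radius $\delta>0$. Hence $P_ETz^*=0$, and $P_ET(z^*+x)=Sx+Ax$ on $X$, where

$$A[u,v]=\big[P_M(F(u^*+u)-Fu^*),\ P_N(K(v^*+v)-Kv^*)\big].$$

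The mapping $A$ is bounded, continuous and angle-bounded with some constant $a$, and $A0=0$. Thus $\langle Ax,y\rangle\le a\langle Ax,x\rangle+\langle Ay,y\rangle$ for $x,y\in X$. Taking the supremum over $\|y\|\le\sigma$ gives

$$\|Ax\|\le\frac a\sigma\langle Ax,x\rangle+\sup_{\|y\|\le\sigma}\|Ay\|,\qquad x\in X,\ 0<\sigma\le\delta.\tag{2.1}$$

The last term tends to $0$ with $\sigma$. The argument has six steps, and the first three do not use (U).

*Step 1. Assertion (i) and a summability estimate.* Let $g_n=Sx_n+Ax_n+\theta_n(z_n-w)$, and define $\nu_n\in E$ by

$$\hat x_n:=P_X(x_n-\lambda_ng_n)=x_n-\lambda_n(g_n+\nu_n).$$

Then (1.2) reads $x_{n+1}=x_n-h_n(g_n+\nu_n)$. Since $x_n\in X$, both $\|\nu_n\|$ and $\|g_n+\nu_n\|$ are at most $\|g_n\|$.

The projection inequality $\langle\nu_n,\hat x_n-y\rangle\ge0$ for $y\in X$ gives $\langle\nu_n,\hat x_n\rangle\ge\delta\|\nu_n\|$. Hence $\langle\nu_n,x_n\rangle\ge\delta\|\nu_n\|-\lambda_n\|g_n\|^2$. Expanding $\|x_{n+1}\|^2$, we obtain

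$$\|x_{n+1}\|^2+2h_n\big(\langle Ax_n,x_n\rangle+\delta\|\nu_n\|\big)\le\|x_n\|^2+3h_n\lambda_n\|g_n\|^2+h_n\theta_n\|w-z^*\|^2.\tag{2.2}$$

Choose $b>\|w-z^*\|^2$ such that $3\|g_n\|^2\le b$ whenever $\|x_n\|^2\le\|x_0\|^2+1$. If $\Delta\le d:=1/b$, induction in (2.2) gives $\|x_n\|^2\le\|x_0\|^2+1$ for all $n$. This proves (i).

From now on $\{x_n\}$ is bounded. Summing (2.2) yields

$$\sum_nh_n\big(\langle Ax_n,x_n\rangle+\|\nu_n\|\big)<\infty.\tag{2.3}$$

*Step 2. Estimates for the interpolated sequence.* Let $x(t)$ be the piecewise affine curve with $x(t_n)=x_n$, and let $\bar x(t)=x_n$ on $[t_n,t_{n+1})$. The curve $x$ is Lipschitz, $\|x-\bar x\|=O(h_n)$ on this interval, and there

$$x'=-Sx-A\bar x+e,\qquad e:=S(x-\bar x)-\theta_n(z_n-w)-\nu_n.\tag{2.4}$$

Let $R>0$ bound $\|x\|$ and $\|A\bar x\|$. By (2.3) and admissibility, the nonnegative function

$$m=\langle A\bar x,\bar x\rangle+R(\|e\|+\|x-\bar x\|)$$

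is integrable on $[0,\infty)$. Put $\epsilon(t)=2\int_t^\infty m$.

By (2.1), $\int_t^{t+\tau}\|A\bar x\|\to0$ as $t\to\infty$ for each $\tau>0$. Variation of constants in (2.4) therefore shows that

$$\lim_{t\to\infty}\|x(t+\tau)-U(\tau)x(t)\|=0,\qquad\tau\in\mathbb R.\tag{2.5}$$

Next fix $\tau\ge0$ and differentiate $\langle x(t),x(t+\tau)\rangle$. The terms containing $S$ cancel. Monotonicity gives $\langle Ay,y'\rangle+\langle Ay',y\rangle\le\langle Ay,y\rangle+\langle Ay',y'\rangle$, which we apply to $y=\bar x(t)$ and $y'=\bar x(t+\tau)$. The derivative is thus at least $-m(t)-m(t+\tau)$, and

$$\langle x(s),x(s+\tau)\rangle\ge\langle x(t),x(t+\tau)\rangle-\epsilon(t),\qquad s\ge t,\ \tau\ge0.\tag{2.6}$$

Finally, consider the $U$-invariant set

$$W=\{y\in E:\ \|y\|\le R,\ \ U(\tau)y\in X\text{ and }AU(\tau)y=0\text{ for all }\tau\in\mathbb R\}.$$

For $y\in W$, monotonicity gives $\langle A\bar x,U(t)y\rangle\le\langle A\bar x,\bar x\rangle$. The derivative of $\langle x(t),U(t)y\rangle$ is therefore at least $-m(t)$, and

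$$\langle x(s),U(s)y\rangle\ge\langle x(t),U(t)y\rangle-\epsilon(t),\qquad s\ge t,\ y\in W.\tag{2.7}$$

*Step 3. Every weak cluster point of $x(t)$ as $t\to\infty$ lies in $W$.* Let $s_j\to\infty$ and $x(s_j)\rightharpoonup y$. Then $y\in X$ and $\|y\|\le R$. Since $\int_{s_j}^{s_j+1}\|A\bar x\|\to0$, there are $s_j'$ with $s_j'-s_j\to0$ and $A\bar x(s_j')\to0$. We also have $\bar x(s_j')\rightharpoonup y$.

Monotonicity now gives $\langle A(\sigma y),\sigma y-y\rangle\ge0$ for $0<\sigma<1$. Dividing by $1-\sigma$ and letting $\sigma\to1$, we find $\langle Ay,y\rangle\le0$. Hence $Ay=0$ by (2.1). By (2.5), every $U(\tau)y$ is also a weak cluster point, so $y\in W$.

*Step 4. There is $\zeta$ such that $r(t):=x(t)-U(t)\zeta\rightharpoonup0$.* Let $E_0$ be the closed linear span of $W$. By (2.7), the bounded function $\langle x(t),U(t)y\rangle$ has a limit for each $y\in W$, and hence for each $y\in E_0$. This limit equals $\langle\zeta,y\rangle$ for some $\zeta\in E_0$. With this choice of $\zeta$,

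$$\langle r(t),U(t)y\rangle\to0\quad(y\in E_0),\qquad\qquad\langle r(t),y\rangle\le\epsilon(t)\quad(y\in W).\tag{2.8}$$

The second assertion follows by letting $s\to\infty$ in (2.7) and using $U(t)W=W$.

Since $0\notin\Sigma$, the spectrum of $\Lambda$ misses some interval $(0,\gamma)$. Take the kernel $\kappa$ with this $\gamma$, and let $Q$ be the orthogonal projection onto $\ker\Lambda=\ker S$. By (1.4), $\int\kappa(\tau)U(\tau)y\,d\tau=Qy$. In particular $QE_0\subseteq E_0$.

Fix $y\in W$, times $s_j\to\infty$ and arbitrary real numbers $\tau_j$. Put

$$p_j(\tau)=\langle r(s_j),U(\tau_j+\tau)y\rangle .$$

By (2.8), $p_j\le\epsilon(s_j)$ and $\int\kappa p_j=\langle r(s_j),U(s_j)Qy\rangle\to0$. Lemma 1.1 gives $p_j(0)\to0$. By linearity and density,

$$\lim_{t\to\infty}\ \sup_{\tau\in\mathbb R}|\langle r(t),U(\tau)y\rangle|=0,\qquad y\in E_0.\tag{2.9}$$

The weak cluster points of $r(t)$ lie in $E_0$ by Step 3, and they are orthogonal to $E_0$ by (2.9). Thus $r(t)\rightharpoonup0$.

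*Step 5. In fact $\|r(t)\|\to0$.* Applying (2.9) to $\zeta$, we see that

$$\langle x(t),x(t+\tau)\rangle=\langle\zeta,U(\tau)\zeta\rangle+\langle r(t),r(t+\tau)\rangle+o(1)$$

as $t\to\infty$, uniformly in $\tau\ge0$. Hence (2.6) provides a function $\epsilon_1(t)\to0$ with

$$\langle r(s),r(s+\tau)\rangle\ge\langle r(t),r(t+\tau)\rangle-\epsilon_1(t),\qquad s\ge t,\ \tau\ge0.\tag{2.10}$$

Suppose that $\|r(s_j)\|\to\rho>0$ for some $s_j\to\infty$. Along a subsequence, the measures $\mu_{r(s_j)}$ converge weakly to a measure $\mu$ of mass $\rho^2$.

Each point outside $\Sigma$ has an open neighborhood $O$ whose spectral projection has finite rank. Step 4 gives $\mu_{r(s_j)}(O)\to0$, so $\mu(O)=0$. Thus $\mu$ is supported by $\Sigma\subseteq[\gamma,1]$.

By (1.3) and (2.5),

$$c(\tau):=\int\cos(\tau\xi)\,d\mu(\xi)=\lim_j\langle r(s_j),r(s_j+\tau)\rangle .$$

Therefore (2.10) gives $c(\tau)\ge\langle r(t),r(t+\tau)\rangle-\epsilon_1(t)$ for all $t,\tau\ge0$. Let first $\tau\to\infty$, using Step 4, and then $t\to\infty$. We obtain

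$$\liminf_{\tau\to\infty}c(\tau)\ge0 .$$

On the other hand, (1.4) shows that $\int\kappa(\tau)c(t+\tau)\,d\tau=0$ for every $t$. Lemma 1.1, applied to $p_j(\tau)=-c(\tau_j+\tau)$ with $\tau_j\to\infty$, yields $c(\tau)\to0$.

Choose a complex Schwartz function $k$ such that $\int k(\tau)e^{i\xi\tau}d\tau$ equals $2$ on $[\gamma,1]$ and $0$ on $[-1,-\gamma]$. Then

$$\hat\mu(t)=\int k(\tau)c(t+\tau)\,d\tau\to0\qquad(|t|\to\infty).$$

So $\mu/\rho^2$ is a Rajchman measure on $\Sigma$, contrary to (U). This proves (ii).

*Step 6. The strictly monotone case.* Let $F$ be strictly monotone; the other case is symmetric. Then $A[u,v]=0$ forces $u=0$. For $y\in W$, the first component of $U(\tau)y$ thus vanishes identically. Hence $y=[0,v]$, and differentiation at $\tau=0$ gives $P_Mv=0$, so that $Sy=0$.

Consequently $E_0\subseteq\ker S$ and $x(t)\to\zeta$ strongly. By Step 3, $\zeta\in W$. Hence $P_ET(z^*+\zeta)=S\zeta+A\zeta=0$, and $z^*+\zeta\in\Omega$. □

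The next theorem shows that property (U) cannot be weakened for any pair of domains. It imposes no condition on the spectral type of $\Lambda$, which may well have an orthonormal basis of eigenvectors.

**Theorem 2.2** Assume that $(C,D)$ does not have property (U), and let $z^*=[u^*,v^*]\in\operatorname{ri}C\times\operatorname{ri}D$. There are strictly convex functions $f,g:H\to\mathbb R$ with $2$-Lipschitz gradients, and a point $z_0\in C\times D$, with the following properties.

(i) For $F=\nabla f|_C$ and $K=\nabla g|_D$, one has $Tz^*=0$ and $\Omega=\{z^*\}$.

(ii) For $w=z^*$ and all admissible parameters with $\Delta\le10^{-4}$, the sequence (1.2) converges weakly to $z^*$, while $\inf_n\|z_n-z^*\|>0$.

*Proof* We construct a curve that tends weakly to zero and stays near the unit sphere, and then choose potentials that make the iteration follow it. Put $\varepsilon=10^{-4}$ and $\varepsilon_k=2^{-k}\varepsilon$ for $k\ge0$. The components of $y\in H\times H$ are denoted by $y^1$ and $y^2$.

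*Step 1. Test vectors.* If $0\in\Sigma$, let $\mu$ be the unit mass at $0$. Otherwise let $\mu$ be a Rajchman measure on $\Sigma$. The essential spectra of the two blocks of $\Lambda$ agree away from $0$, so one of them supports $\mu$. We assume it is that of the block on $M$. In the other case the two components are interchanged below.

Define $c(\tau)=\int\cos(\tau\xi)\,d\mu$ and

$$c_1(t,s)=\int\cos(t\xi)\cos(s\xi)\,d\mu,\qquad c_2(t,s)=\int\sin(t\xi)\sin(s\xi)\,d\mu .$$

These two functions equal $\frac12(c(t-s)\pm c(t+s))$. Let $\chi=0$ if $0\in\Sigma$, and $\chi(\tau)=\sup_{\tau'\ge\tau}|c(\tau')|$ otherwise. In both cases $\chi$ is bounded, $\chi(\tau)\to0$ as $\tau\to\infty$, and

$$-\chi(|t-s|)\le c_i(t,s)\le1,\qquad c_1(t,t)+c_2(t,t)=1\qquad(t,s\ge0).\tag{2.11}$$

There is an orthonormal sequence $\{b^{(l)}\}$ in $M\times\{0\}$ with $\mu_{b^{(l)}}\to\mu$ weakly. To construct its $l$-th term, approximate $\mu$ by a probability measure $\sum_j\pi_j\delta_{\xi_j}$ with finite support contained in that of $\mu$. Take disjoint neighborhoods of the $\xi_j$ of diameter less than $1/l$. Their spectral subspaces in $M\times\{0\}$ are infinite-dimensional, so they contain unit vectors $e_j$ orthogonal to all earlier terms. Set $b^{(l)}=\sum_j\sqrt{\pi_j}\,e_j$.

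Even powers of $S$ preserve $M\times\{0\}$, and odd powers map it into $\{0\}\times N$. The first component of $U(t)b^{(l)}$ is therefore given by $\cos(t\Lambda)b^{(l)}$. Together with (1.3), this shows that

$$\langle(U(t)b^{(l)})^i,(U(s)b^{(l)})^i\rangle\to c_i(t,s),\qquad i=1,2.\tag{2.12}$$

By equicontinuity, the convergence is uniform for bounded $t,s$.

*Step 2. The curve.* Choose $\omega_k\in(0,\varepsilon_k]$ so small that

$$\sup_{\tau\ge0}\min\{1,\omega_k\tau\}\chi(\tau)\le\varepsilon_k,\qquad\omega_{k+1}\le\omega_ke^{-\pi/(2\varepsilon_k)}.\tag{2.13}$$

On $I_k=[k\pi/2,(k+1)\pi/2)$ put $\omega(\vartheta)=\omega_ke^{-(\vartheta-k\pi/2)/\varepsilon_k}$. Let $\Theta$ be the inverse of $\vartheta\mapsto\int_0^\vartheta1/\omega$. It is an increasing concave bijection of $[0,\infty)$ with $\Theta'=\omega\circ\Theta$. Here and below, derivatives at corners are right derivatives.

The intervals $J_k=\Theta^{-1}(I_k)$ are bounded. Define $\beta=\varepsilon_k\Theta'$ on $J_k$, so that $\int_0^\infty\beta=\pi\varepsilon$. If $s\in J_j$ and $t\ge s$, then $\Theta'(t)\le\Theta'(s)e^{-(\Theta(t)-\Theta(s))/\varepsilon_j}$. Hence

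$$\Theta'(t)\,(\Theta(t)-\Theta(s))\le\beta(s),\qquad t\ge s.\tag{2.14}$$

Using (2.12) and $b^{(l)}\rightharpoonup0$, select $b_0,b_1,\dots$ successively from $\{b^{(l)}\}$ so that

$$\big|\langle(U(t)b_k)^i,(U(s)b_j)^i\rangle-\delta_{jk}c_i(t,s)\big|\le\varepsilon_k\tag{2.15}$$

for $j\le k$, $i=1,2$ and $0\le t,s\le\sup J_k$. For $j<k$ this is possible because weak convergence is uniform on compact sets of test vectors.

Let $q_k(\vartheta)=\cos(\vartheta-k\pi/2)$ if $|\vartheta-k\pi/2|\le\pi/2$, and $q_k(\vartheta)=0$ otherwise. Then $q=(q_k)_{k\ge0}$ is a unit-speed curve in the unit sphere of $\ell^2$ for $\vartheta\ge0$. Define

$$y(t)=\sum_kq_k(\Theta(t))U(t)b_k,\qquad p(t)=-\Theta'(t)\sum_kq_k'(\Theta(t))U(t)b_k .$$

On $J_k$ only the indices $k$ and $k+1$ contribute. We have $y(0)=b_0$ and, by (2.11) and (2.15),

$$y'=-Sy-p,\qquad\|p\|^2\le2(\Theta')^2\le2\beta,\qquad\big|\|y\|^2-1\big|\le4\varepsilon.\tag{2.16}$$

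Also (2.15) gives $\langle y(t),y(s)\rangle\to0$ as $t\to\infty$ for each fixed $s$. Hence $y(t)\rightharpoonup0$.

*Step 3. The curve satisfies*

$$\langle p^i(t),y^i(s)\rangle\le3\beta(t)+\beta(s),\qquad t,s\ge0,\ i=1,2.\tag{2.17}$$

Put $G(\vartheta,\eta)=-\langle q'(\vartheta),q(\eta)\rangle$. Write $\vartheta=k\pi/2+\vartheta_0\in I_k$ and $\eta=j\pi/2+\eta_0\in I_j$. Then

$$G(\vartheta,\eta)=\begin{cases}\sin\vartheta_0\sin\eta_0,&j=k-1,\\ \sin(\vartheta_0-\eta_0),&j=k,\\ -\cos\vartheta_0\cos\eta_0,&j=k+1,\\ 0,&|j-k|\ge2.\end{cases}$$

Thus $G\ge0$ for $\eta\le\vartheta$, and $G\le0$ for $\eta\ge\vartheta$. Since $q'(\vartheta)\perp q(\vartheta)$, we also have $|G|\le\min\{1,|\vartheta-\eta|\}$.

For $t\in J_k$ and any $s\ge0$, (2.15) gives

$$\langle p^i(t),y^i(s)\rangle\le\Theta'(t)\,G(\Theta(t),\Theta(s))\,c_i(t,s)+2\beta(t).$$

If $s\le t$, the first term on the right is at most $\beta(s)$ by (2.11) and (2.14). If $s\ge t$, then $\Theta(s)-\Theta(t)\le\omega_k(s-t)$. By (2.11) and (2.13), the first term is then at most

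$$\Theta'(t)\min\{1,\omega_k(s-t)\}\chi(s-t)\le\beta(t).$$

This proves (2.17).

*Step 4. The potentials.* For $i=1,2$ and $x\in H$ put

$$\varphi_i(x)=\max\Big\{0,\ \sup_{t\ge0}\big(\langle p^i(t),x\rangle-3\beta(t)\big)\Big\}.$$

This function is convex and Lipschitz, and it vanishes at $0$. By (2.17), $\varphi_i(y^i(s))\le\beta(s)$. Its Moreau envelope satisfies $0\le\tilde\varphi_i\le\varphi_i$ and

$$\tilde\varphi_i(x)\ge\langle p^i(t),x\rangle-3\beta(t)-\tfrac12\|p^i(t)\|^2 .$$

To obtain strict convexity, let $V_i$ be the closed linear span of the curve $y^i$, and let $\{e_m\}$ be an orthonormal basis of this separable space. Put

$$\psi_i(x)=\tfrac12\|x-P_{V_i}x\|^2+\sum_m\sum_{l\ge1}\gamma_{ml}\big(|\langle x,e_m\rangle|-1/l\big)_+^2 .$$

Since $y^i(t)\rightharpoonup0$, each term of the double sum vanishes at $y^i(t)$ for all large $t$. We may therefore choose $\gamma_{ml}>0$ with

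$$\sum_{m,l}\gamma_{ml}\le\tfrac12,\qquad\int_0^\infty\psi_i(y^i(t))\,dt\le\varepsilon .$$

For each $m$, the sum over $l$ is a strictly convex function of $\langle x,e_m\rangle$. Hence $\psi_i$ is strictly convex. Its gradient is $1$-Lipschitz, because its two parts act on orthogonal subspaces.

Let $\phi_i=\tilde\varphi_i+\psi_i$ and $\phi(x)=\phi_1(x^1)+\phi_2(x^2)$. By Lemma 1.2, $\nabla\phi$ is $2$-Lipschitz. It vanishes at the minimizer $0$. It maps $E$ into $E$, since the curves $y$ and $p$ lie in $E$. Moreover, by (2.16),

$$\phi(x)\ge\langle p(t),x\rangle-7\beta(t),\qquad\int_0^\infty\phi(y(t))\,dt\le(2\pi+2)\varepsilon.\tag{2.18}$$

*Step 5. The iterates follow the curve.* Let $\Delta\le\varepsilon$, and define a sequence in $E$ by

$$x_0=b_0,\qquad x_{n+1}=x_n-h_ng_n,\qquad g_n=Sx_n+\nabla\phi(x_n)+\theta_nx_n .$$

Since $\langle g_n,x_n\rangle\ge0$ and $\|g_n\|\le4\|x_n\|$, we have $\|x_{n+1}\|^2\le(1+16h_n^2)\|x_n\|^2$. Hence $\|x_n\|\le2$ and $\|g_n\|\le8$ for all $n$.

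Define $x(t)$ and $\bar x(t)$ as in the proof of Theorem 2.1. On $[t_n,t_{n+1})$ we have $\|x-\bar x\|\le8h_n$ and $\|x'-y'\|\le12$. Since $S$ is skew-adjoint,

$$\tfrac12\tfrac{d}{dt}\|x-y\|^2\le\langle p-\nabla\phi(\bar x),\bar x-y\rangle+8\theta_n+96h_n .$$

By (2.18), convexity and (2.16), the inner product is at most

$$\big(\phi(\bar x)+7\beta-\langle p,y\rangle\big)+\big(\phi(y)-\phi(\bar x)\big)=7\beta+\phi(y)+\tfrac12\tfrac{d}{dt}\|y\|^2 .$$

Integration gives

$$\tfrac12\|x(t)-y(t)\|^2\le7\pi\varepsilon+(2\pi+2)\varepsilon+2\varepsilon+96\Delta\le129\varepsilon .$$

In view of (2.16), $\|x_n\|\ge1/2$ for every $n$.

*Step 6. Return to the system.* Choose $\delta>0$ such that $(C\times D)-z^*$ contains the closed ball of $E$ with center $0$ and radius $10\delta$. Put $z_0=z^*+\delta b_0$ and

$$f(u)=\langle v^*,u\rangle+\delta^2\phi_1\Big(\frac{u-u^*}{\delta}\Big),\qquad g(v)=-\langle u^*,v\rangle+\delta^2\phi_2\Big(\frac{v-v^*}{\delta}\Big).$$

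Then $Tz^*=0$, and $\Omega=\{z^*\}$ because $T$ is strictly monotone.

We have $P_ET(z^*+\delta x)=\delta(Sx+\nabla\phi(x))$ and $\|x_n-\lambda_ng_n\|\le10$. It follows by induction that (1.2), with $w=z^*$, generates $z_n=z^*+\delta x_n$. Thus $\|z_n-z^*\|\ge\delta/2$ for all $n$. Steps 1–3 of the proof of Theorem 2.1 apply, with $W=\{0\}$, and show that $z_n\rightharpoonup z^*$. □

Combining the two theorems answers the question raised in Sect. 1.

**Theorem 2.3** Let $C$ and $D$ be closed convex sets with nonempty relative interiors. Then (U) is necessary and sufficient for the following assertion.

Whenever $F$ and $K$ are bounded, continuous and angle-bounded, at least one of them is strictly monotone, $\Omega$ meets $\operatorname{ri}C\times\operatorname{ri}D$, and $z_0,w\in C\times D$, there is $d>0$ such that (1.2) converges strongly to a solution for all admissible parameters with $\Delta\le d$.

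The equivalence remains true if the assertion is restricted to $\theta_n\equiv0$ and to Lipschitz gradients of strictly convex functions.

*Proof* "Sufficiency." Apply parts (i) and (iii) of Theorem 2.1.

"Necessity." If (U) fails, take the data of Theorem 2.2. For every $d>0$ there are admissible parameters with $\theta_n\equiv0$ and $\Delta\le\min\{d,10^{-4}\}$. The resulting sequence does not converge strongly. □

For Hammerstein equations the condition on the domains is automatic, and the limiting motion is explicit.

**Theorem 2.4** Let $F$ and $K$ be bounded, continuous and angle-bounded. Assume that $u^*\in\operatorname{int}C$, $v^*:=Fu^*\in\operatorname{int}D$ and $u^*+KFu^*=0$. Given $z_0$ and $w$, there is $d>0$ such that, for admissible parameters with $\Delta\le d$, there are $a,b\in H$ with

$$\|u_n-u^*-a\cos t_n-b\sin t_n\|\to0,\qquad\|v_n-v^*-b\cos t_n+a\sin t_n\|\to0 .$$

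In particular, $\frac12(u_n+u_{m(n)})\to u^*$ strongly, where $m(n)$ is the first index with $t_{m(n)}\ge t_n+\pi$. If $F$ or $K$ is strictly monotone, then $u_n\to u^*$ and $v_n\to v^*$ strongly.

*Proof* Here $M=N=H$ and $S^2=-I$. Thus $\Sigma\subseteq\{1\}$ and $U(t)=(\cos t)I-(\sin t)S$. Theorem 2.1 gives the displayed limits, with $\zeta=[a,b]$. The second assertion follows from $t_{m(n)}-t_n\to\pi$. In the strictly monotone case, Step 6 of the proof of Theorem 2.1 gives $\zeta\in\ker S=\{0\}$. □

For general domains, the answer can depend on arithmetic.

**Theorem 2.5** For each $\varrho\in(0,1/2)$ there are closed subspaces $C,D$ of $\ell^2\times\ell^2$ with $\Sigma=\Gamma_\varrho$. For these domains, the assertion in Theorem 2.3 holds if and only if $1/\varrho$ is a Pisot number.

*Proof* Let $\{\xi_k\}$ be dense in $\Gamma_\varrho$, and let $\{e_k\}$ be the standard basis of $\ell^2$. Take $C=\ell^2\times\{0\}$, and let $D$ be the closed span of the vectors $(\xi_ke_k,\sqrt{1-\xi_k^2}\,e_k)$. Both blocks of $\Lambda$ are diagonal with entries $\xi_k$. Since $\Gamma_\varrho$ is perfect, $\Sigma=\Gamma_\varrho$. Now apply Theorems 2.3 and SZ. □

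Thus strong convergence is guaranteed for $\varrho=1/3$, and can fail for the thinner Cantor set with $\varrho=2/7$. Both sets are uncountable and have measure zero. Neither of the two linear criteria mentioned in Sect. 1 therefore describes the present threshold.

**Remark 2.1** The solution in Theorem 2.1 cannot be allowed to lie on the relative boundary. Let $\dim H=\infty$, and apply Theorem 2.2 with $C=H$, $D=\{0\}$, $z^*=0$ and $\theta_n\equiv0$. This gives $F=\nabla f$ and iterates $u_{n+1}=u_n-h_nFu_n$, bounded by some $R$, that converge only weakly.

Now fix a unit vector $e$, and replace $D$ and $K$ by

$$D=\{v:\langle v,e\rangle\ge\|v\|/2\},\qquad Kv=v+2Re .$$

The new pair of domains has property (U), and $\Omega=\{0\}$. Since $\langle2Re+u_n,v\rangle\ge0$ for $v\in D$, the iteration started at $[u_0,0]$ is $[u_n,0]$. It does not converge strongly.

**Remark 2.2** Angle-boundedness cannot be dropped, even for strictly monotone Lipschitz mappings on $C=D=H$. Regard complex $L^2(0,1)$ as a real Hilbert space, and let $B$ be multiplication by $i\xi$. For a unit vector $b_0\in H\times H$, the curve $y(t)=U(t)e^{-t(B\oplus B)}b_0$ has norm one and tends weakly to zero.

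Steps 4 and 5 of the proof of Theorem 2.2 apply to this curve, with $p=0$, $\beta=0$, $\phi_i=\psi_i$, and $S+(B\oplus B)$ in place of $S$. For $F=B+\nabla\psi_1$, $K=B+\nabla\psi_2$, $z_0=b_0$, $w=0$ and $\Delta\le10^{-4}$, the iterates therefore stay away from the unique solution $0$.

**Remark 2.3** Allowing domains without interior points also covers general linear couplings. Let $L:H_1\to H_2$ be a linear operator between Hilbert spaces with $\|L\|\le1$. Embed $H_1$ and $H_2$ isometrically in $H_2\times H_1$ by

$$u\mapsto\big(Lu,(I-L^*L)^{1/2}u\big),\qquad v\mapsto(v,0),$$

and let $C,D$ be the two ranges. For gradient mappings and $\theta_n\equiv0$, (1.2) becomes the simultaneous Arrow–Hurwicz method for the saddle function $f(u)-\langle Lu,v\rangle-g(v)$. Theorems 2.1–2.3 apply to it, and $\Sigma$ is the union of the essential spectra of $(L^*L)^{1/2}$ and $(LL^*)^{1/2}$.
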